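# On the oracle complexity of approximate pessimistic solutions to a class of monotone MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Červinka, Matonoha and Outrata compute approximate pessimistic solutions to mathematical programs with equilibrium constraints (MPECs) by passing the optimal value of an inner problem to a derivative-free code. We determine how many inner problems such a scheme must solve, and how much it loses by discarding the Followers' response. We assume that the Leader's $n$ variables enter a monotone variational inequality as prices, that the objective is Lipschitz and quasi-concave in the priced quantities, and that a relaxed pessimistic solution lies well inside a cube of edge $\delta\le1$. Let $\sigma\in[0,1]$ be the modulus of monotonicity. For fixed $n$ and accuracy $\varepsilon\le\delta/200$, the optimal worst-case number of inner problems has the order $(\delta/\varepsilon)^n(\sigma+\varepsilon^2)^{-(n-1)/2}$ if only values are used, and $(\delta/\varepsilon)^n(\sigma+\delta)^{-(n-1)/2}$ if responses are used. The gain requires adaptivity, and the largest admissible inner tolerance has the order $\varepsilon^2$.

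**Keywords:** MPEC; relaxed pessimistic solution; derivative-free optimization; oracle complexity; monotone operator

## 1. Introduction

In an MPEC, a *Leader* chooses $x\in\mathbb R^n$ and the *Followers* react with an equilibrium $y\in S(x)\subset\mathbb R^m$. If the Leader acts through prices, tolls or payments, the solution map typically has the form
$$S(x)=\{y\mid 0\in G(y)-Ax+N_C(y)\},\tag{1}$$
where $G$ is monotone, $A$ is a matrix and $C$ is convex and compact. We call the vector $v=A^\top y$ of priced quantities the *response*, put $T(x):=A^\top S(x)$, and write the Leader's cost as $f(x,v)$. A Leader who cannot count on cooperation faces the problem
$$\underset{x\in\omega}{\text{minimize}}\quad\vartheta(x):=\max_{v\in T(x)}f(x,v).\tag{2}$$

The function $\vartheta$ may jump, and its infimum need not be attained. Building on Loridan and Morgan [11], Červinka, Matonoha and Outrata [3] therefore consider minimizers $\hat x$ of the lower semicontinuous regularization $\hat\vartheta$, called *relaxed pessimistic solutions*. They approximate these by *$(\delta,\varepsilon)$-pessimistic solutions*, which are points $\tilde x$ within distance $\delta$ of $\hat x$ such that $\hat\vartheta(\tilde x)=\vartheta(\tilde x)\le\hat\vartheta(\hat x)+\varepsilon$.

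Their method solves the inner maximization at each trial point and hands the optimal value to a derivative-free code. The response is computed each time, but the outer code never sees it. The following example indicates what may be lost.

**Example 1** Let $n=2$ and $f(x,v)=x_2-v_2$. In Section 4 we construct a convex quadratic program for the Follower, with parameters $p,c$ and a small $h>0$, for which
$$\vartheta(x)=\begin{cases}x_2-c-h&\text{if }|x_1-p|<h(x_2-c)\le h^2,\\0&\text{otherwise.}\end{cases}$$
The relaxed pessimistic solution is $(p,c)$, and the calmness estimate [3, (8)] holds with modulus one. Yet the values carry no information outside a triangle of area $h^3$. In contrast, $v_1=\operatorname{sign}(x_1-p)$ whenever $|x_1-p|>h^2$, so the responses locate $p$ by bisection.

We ask how many inner problems must be solved to obtain a $(\delta,\varepsilon)$-pessimistic solution, with and without the responses. Theorem 6 gives the answer up to factors depending only on $n$. It assumes that $f$ is Lipschitz and quasi-concave in $v$, and that $\hat x$ lies well inside a cube $\omega$ of edge $\delta\in[200\varepsilon,1]$. For merely monotone $G$, the two extreme cases are as follows.

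| | values only | responses |
|---|---|---|
| $\delta=1$ | $\varepsilon^{-(2n-1)}$ | $\varepsilon^{-n}$ |
| $\delta=200\varepsilon$ | $\varepsilon^{-(n-1)}$ | $\varepsilon^{-(n-1)/2}$ |

In the second row, $\hat x$ is already known up to $O(\varepsilon)$, and a 1-Lipschitz function could be minimized with a bounded number of evaluations. For $\vartheta$ and $n\ge2$ the remaining work is unbounded as $\varepsilon\to0$, and discarding the responses squares it.

Zeroth-order methods for MPECs with single-valued Lipschitz solution maps are analysed in [4]. Fischer and Paccagnan [6] and Jiang and Bolognani [9] show, in that setting, that using responses improves variance or bias bounds for gradient estimators. These are guarantees for particular methods that seek stationary points. Our bounds concern all methods and allow $\vartheta$ to be discontinuous.

The closest results known to us concern online contract design, where the objective is bilinear and observations are noisy. Zhu et al. [18] discretize $n$-dimensional contracts with $O(\varepsilon^{-(2n-1)})$ points. Ai, Simchi-Levi and Zhong [1] instead use $O(\varepsilon^{-n})$ points in Minty's coordinates [12], where $n$ counts payment differences, and obtain the optimal regret up to logarithms. They point out that their result does not cover scalar feedback.

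Both exponents in the first row of the table have thus appeared as grid sizes. We prove that the larger one is unavoidable for value methods, even with exact values and quadratic programs of a fixed size. We also find the sharp dependence on $\delta$ and on the modulus of monotonicity, without logarithmic factors. For this purpose we show how to sample a monotone operator at the cost of a bounded number of cutting planes per grid point (Theorem 9).

Section 2 states the main result and develops the tools. Section 3 presents two optimal methods, and Section 4 contains the test problems that give the lower bounds. Three classical results that we use are stated in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $N_C$ for the normal cone to $C$, and $q(p):=\langle u,v\rangle$ for a pair of vectors $p=(u,v)$. The constants implied by $O(\cdot)$ and $\asymp$ depend only on $n$.

## 2. Problem analysis

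Throughout the paper,
$$0<\delta\le1,\qquad0<\varepsilon\le\delta/200,\qquad0\le\sigma\le1,\qquad\omega=[-\delta/2,\delta/2]^n.$$
The cube $\omega$ may be the whole feasible set or a trust region around a local solution.

**Assumption 2** *The set $C$ is non-empty, convex and compact, and $A^\top C\subset V$ for a closed convex set $V\subset[-1,1]^n$. The map $G$ is continuous and*
$$\langle G(y)-G(y'),y-y'\rangle\ge\sigma\|A^\top(y-y')\|^2\quad\text{for all }y,y'\in C.$$

**Assumption 3** *On $\omega\times V$ one has $|f(x,v)-f(x',v')|\le\|x-x'\|+\|v-v'\|$, and each $f(x,\cdot)$ is quasi-concave on $V$.*

**Assumption 4** *The function $\hat\vartheta$ attains its minimum over $\omega$ at a point $\hat x\in\frac12\omega$.*

After translation and scaling, Assumptions 2 and 3 cover Examples 14 and 18 of [3]. They also cover Example 13 of [3] once the unpriced variable is maximized out, but not Example 17 of [3].

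The map $T$ is non-empty-valued and bounded, and its graph is closed. Passing to the limit along a minimizing sequence converging to $\hat x$, we obtain
$$\hat v\in T(\hat x)\quad\text{with}\quad f(\hat x,\hat v)=\vartheta^*:=\inf_\omega\vartheta.$$

To allow for inexact inner computations, define for $\eta\ge0$
$$T_\eta(x):=\{A^\top y\mid y\in C,\ \langle G(y)-Ax,y-y'\rangle\le\eta\text{ for all }y'\in C\}.$$
Then $T_0=T$. Adding two of the defining inequalities gives
$$\langle x-x',v-v'\rangle\ge\sigma\|v-v'\|^2-\eta-\eta'\quad\text{for }v\in T_\eta(x),\ v'\in T_{\eta'}(x').\tag{3}$$

**Definition 5** *A* call *of the inner solver at $x\in\omega$ produces some $v\in T_\eta(x)$ with $f(x,v)\ge\vartheta(x)-\eta$. A* value method *is told only $f(x,v)$, whereas a* response method *is told $v$. Both know $f,V,\delta,\varepsilon,\sigma,\eta$ and have no other access to $G,A,C$. A method* succeeds *if it returns $\tilde x\in\omega$ with $\vartheta(\tilde x)\le\vartheta^*+\varepsilon$.*

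*We denote by $N_{\rm val}$ and $N_{\rm resp}$ the least number of calls with which a possibly randomized method of the respective type succeeds with probability at least $1/2$, for every such solver and every problem satisfying Assumptions 2–4.*

Any $\tilde x\in\omega$ satisfies $\|\tilde x-\hat x\|_\infty<\delta$. The remaining requirement $\hat\vartheta(\tilde x)=\vartheta(\tilde x)$ of [3] can be met at no extra cost; see Remark 13.

**Theorem 6** *Consider the class of problems satisfying Assumptions 2–4. If $0\le\eta\le(\varepsilon/50)^2$, then*

(i) $N_{\rm val}\asymp(\delta/\varepsilon)^n(\sigma+\varepsilon^2)^{-(n-1)/2}$;

(ii) $N_{\rm resp}\asymp(\delta/\varepsilon)^n(\sigma+\delta)^{-(n-1)/2}$;

(iii) *for response methods that fix all their calls in advance, the optimal number of calls has the order in* (i).

*The upper bounds are attained by deterministic methods. Moreover,*

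(iv) *if $\eta\ge9\varepsilon^2$, then $N_{\rm val}=N_{\rm resp}=\infty$.*

For comparison, if $\sigma>0$, then $\vartheta$ is $(2/\sigma)$-Lipschitz by (3). General Lipschitz optimization [14] then gives only the bound $O((\delta/\varepsilon)^n\sigma^{-n})$.

Theorem 6 is proved in Sections 3 and 4. The first tool is the only place where quasi-concavity is used.

**Lemma 7** *For $(\bar x,\bar v)\in\omega\times V$ and $s>0$ there is a unit vector $e=e(\bar x,\bar v)$ such that*
$$v\in V,\ \langle e,v-\bar v\rangle<s\quad\Longrightarrow\quad f(\bar x,v)<f(\bar x,\bar v)+s.$$

*Proof* The set $U=\{v\in V\mid f(\bar x,v)\ge f(\bar x,\bar v)+s\}$ is closed and convex. If it is empty, any $e$ will do. Otherwise let $\pi$ be the projection of $\bar v$ onto $U$. The Lipschitz property gives $\|\pi-\bar v\|\ge s$. For $e=(\pi-\bar v)/\|\pi-\bar v\|$ and all $v\in U$ we then have $\langle e,v-\bar v\rangle\ge\|\pi-\bar v\|\ge s$. ∎

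**Remark 8** If $\bar v\in T(\bar x)$ and $\bar x-se\in\omega$, then (3) and Lemma 7 yield $\vartheta(\bar x-se)<f(\bar x,\bar v)+2s$. Hence $\hat\vartheta(x)=\min_{v\in T(x)}f(x,v)$ in the interior of $\omega$, and the difficulty lies in finding a point at which nearly this value is guaranteed. Such shifts are familiar in contract design; cf. [5] and [18, Lemma 1].

The second tool concerns almost monotone sets in general.

**Theorem 9** *Let $k\ge1$, $X=[-1,1]^k$ and $0<\gamma\le1$. Let $\Gamma\subset X\times X$ satisfy $q(w-w')\ge-\gamma/16$ for all $w,w'\in\Gamma$. Suppose that a call at any $x\in X$ returns a pair $(x,v)\in\Gamma$. Then a deterministic procedure with at most $24k(16k/\gamma)^{k/2}$ calls produces answers $w_1,\dots,w_N$ such that*
$$\min_iq(p-w_i)\le\gamma\quad\text{for all }p\in X\times X.$$

*Proof* Put $\alpha=\gamma/16$ and $Z=[-2,2]^k$. Given the answers $w_i=(x_i,v_i)$ obtained so far, define
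$$\psi(p):=\min_iq(p-w_i),\qquad R(z):=\max_{u\in X}\psi(u,z-u)\quad(z\in\mathbb R^k).$$
Further calls can only decrease these functions. It suffices to achieve $R\le\gamma$ on $Z$. The function $u\mapsto\psi(u,z-u)$ is concave, and the parallelogram law for $q$ gives
$$\psi\Big(\frac{p+p'}2\Big)\ge\frac{\psi(p)+\psi(p')}2-\frac{q(p-p')}4.\tag{4}$$

*Comparison of nearby points.* By the minimax theorem (A2), with $\lambda$ ranging over the unit simplex,
$$R(z)=\min_\lambda\max_{u\in X}\sum_i\lambda_i\langle u-x_i,z-u-v_i\rangle.$$
At $u=\sum_i\lambda_ix_i$ the sum equals $\frac12\sum_{i,j}\lambda_i\lambda_jq(w_i-w_j)$. Thus $R\ge-\alpha$ on $\mathbb R^k$.

Let $p$ and $p'$ be pairs attaining $R(z')$ and $R(2z-z')$. The components of their midpoint add up to $z$. The inequality $\langle a,b\rangle\le\frac14\|a+b\|^2$ gives $q(p-p')\le\|z-z'\|^2$. Hence (4) implies
$$R(z')\le2R(z)+\tfrac12\|z-z'\|^2+\alpha.\tag{5}$$

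*Refinement at one point.* Suppose that $R\le\rho^2$ on the whole of $Z$, where $\rho^2\ge\gamma$, and fix $z\in Z$. We claim that $12k$ calls suffice to achieve $R(z)\le\rho^2/32$.

Let $\psi_\ell$ be the function $\psi$ after $\ell$ further calls, and put
$$P_\ell:=\{u\in X\mid\psi_\ell(u,z-u)\ge0\}.$$
As long as $R(z)>\rho^2/32$, this is a convex body, and we call at its centroid $x$. If the answer is $(x,v)$, then every $u\in P_{\ell+1}$ satisfies
$$\langle u-x,z-x-v\rangle\ge\|u-x\|^2.$$
So $P_{\ell+1}$ is contained either in $\{x\}$ or in a half-space with $x$ on its boundary. By Grünbaum's inequality (A1),
$$\operatorname{vol}P_\ell\le0.64^\ell\operatorname{vol}P_0.\tag{6}$$

On the other hand, no answer can cut deeply into $P_0$. Take $u\in P_0$, $p=(u,z-u)$ and any $w\in\Gamma$. The midpoint of $p$ and $w$ has its first component in $X$ and the sum of its components in $Z$. Therefore $\psi_0\le\rho^2$ at this midpoint. Since $\psi_0(p)\ge0$ and $\psi_0(w)\ge-\alpha$, inequality (4) yields
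$$q(p-w)\ge-4\rho^2-2\alpha\ge-5\rho^2.\tag{7}$$
Consequently $\psi_\ell(u,z-u)\ge-5\rho^2$ for all $u\in P_0$ and all $\ell$.

If $\psi_\ell(u^*,z-u^*)>\rho^2/32$ for some $u^*\in X$, concavity now gives
$$\tfrac{160}{161}u^*+\tfrac1{161}P_0\subset P_\ell.$$
Together with (6), this implies $161^{-k}\le0.64^\ell$. As $0.64^{12}<1/161$, we obtain $\ell<12k$, which proves the claim.

*Refinement on the whole cube.* Put $\rho_j=2^{1-j}\sqrt k$. After one call at the origin, $R(z)\le\frac14\|z-v_1\|^2\le\rho_0^2$ on $Z$.

Suppose that $R\le\rho_j^2$ on $Z$ and $\rho_j^2>\gamma$. Divide $Z$ into $2^{(j+1)k}$ congruent cubes and apply the claim at each centre in turn. Every point of $Z$ is within $\rho_j/2$ of a centre, so (5) gives
$$R\le\frac{\rho_j^2}{16}+\frac{\rho_j^2}8+\frac{\rho_j^2}{16}=\rho_{j+1}^2\quad\text{on }Z.$$
We stop at the first $J$ with $\rho_J^2\le\gamma$. Then $2^J<(16k/\gamma)^{1/2}$, and the number of calls is at most
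$$1+12k\sum_{j=1}^J2^{jk}\le24k\,2^{Jk}.\qquad∎$$

**Remark 10** The function $q-\psi$ is the Fitzpatrick function [7] of the data, and $z=u+v$ is Minty's coordinate [12]. Applying the usual cutting-plane estimate [13,14] separately at each grid point would cost an additional factor $\log(1/\gamma)$. Inequality (7) removes it by using the accuracy already attained elsewhere in $Z$. Analogous rates are known for the adaptive approximation of univariate convex functions [16] and of convex bodies [10]. Here neither a potential nor its values are available.

## 3. Numerical methods

In this section Assumptions 2–4 are in force, $\eta\le(\varepsilon/50)^2$, and $s:=\varepsilon/6$. In particular, $\eta\le s^2/64$.

By a *wall* we mean a non-empty set of the form $\{x\in\omega\mid x_j=is/\sqrt n\}$ with $i\in\mathbb Z$ and $1\le j\le n$. There are $O(\delta/\varepsilon)$ walls. Let $\hat e=e(\hat x,\hat v)$ be given by Lemma 7. One of its coordinates has absolute value at least $1/\sqrt n$, so
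$$x^\circ:=\hat x-t\hat e\quad\text{lies on a wall for some }t\in[s,2s].\tag{8}$$
Moreover, $x^\circ\in\frac34\omega$. Both methods search the walls, and the first one simply covers them by a grid.

**Algorithm A** (values only)

**Data:** The radius $r=s\sqrt{\sigma+s^2/(16n)}$.

**Step 1:** On each wall, call the solver at all points whose $n-1$ free coordinates are integer multiples of $r/\sqrt n$.

**Step 2:** Return a point $\tilde x$ with the smallest reported value.

**Theorem 11** *Algorithm A succeeds after $O\big((\delta/\varepsilon)^n(\sigma+\varepsilon^2)^{-(n-1)/2}\big)$ calls.*

*Proof* Each wall carries $O((\delta/r)^{n-1})$ grid points, which gives the count.

One of the grid points is $x=x^\circ+d$ with $\|d\|\le r/2$. We use only that $\|d\|<r\le2s$. Let $v$ be the response computed at $x$, and put $\Delta=\|v-\hat v\|\le2\sqrt n$.

Suppose that $\langle\hat e,v-\hat v\rangle\ge s$. Then (3) and (8) give $\sigma\Delta^2-\eta\le-s^2+\|d\|\Delta$. Since $\eta\le s^2/2$ and $s^2\Delta^2/(16n)\le s^2/4$, it follows that
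$$\frac{s^2}4\le\|d\|\Delta-\frac{r^2}{s^2}\Delta^2\le\frac{s^2\|d\|^2}{4r^2}<\frac{s^2}4,$$
a contradiction.

Lemma 7 therefore yields $f(x,v)<\vartheta^*+s+\|x-\hat x\|\le\vartheta^*+5s$. The value reported at $\tilde x$ is no larger, and so $\vartheta(\tilde x)\le\vartheta^*+5s+\eta\le\vartheta^*+\varepsilon$. ∎

The second method uses the fact that on a wall with fixed $x_j$, the products $\langle x-x',v-v'\rangle$ do not involve the $j$th coordinates. Theorem 9 can thus be applied in dimension $n-1$.

**Algorithm B** (responses)

**Data:** The numbers $\gamma=s^2/2$ and $D=4\sqrt n\,\delta/(\sigma+\delta)$.

**Step 1:** Call the solver at $0$, obtain $v^0$, and set $W=v^0+[-D,D]^n$.

**Step 2:** On each wall $H$, use Theorem 9 to collect answers $(x_i,v_i)$ with $x_i\in H$ such that
$$\min_i\langle x-x_i,v-v_i\rangle\le\gamma\quad\text{for all }x\in H,\ v\in W.\tag{9}$$

**Step 3:** For each wall $H$, form all pairs $(x,\sum_i\lambda_iv_i)$ in which $x\in H\cap\frac34\omega$ and the $\lambda_i$ are convex weights on the answers from $H$ satisfying
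$$\sum_i\lambda_i\langle x-x_i,v-v_i\rangle\le\gamma\quad\text{for all }v\in W.\tag{10}$$
Let $\mathcal M$ be the set of all these pairs.

**Step 4:** Find a minimizer $(\bar x,\bar v)$ of $f$ over $\mathcal M$ and return $\tilde x=\bar x-s\,e(\bar x,\bar v)$.

Steps 3 and 4 require no calls. The averaging in Step 3 follows the idea of the transportation formula for enlargements of monotone operators [2] and of accuracy certificates [13].

**Theorem 12** *Algorithm B succeeds after $O\big((\delta/\varepsilon)^n(\sigma+\delta)^{-(n-1)/2}\big)$ calls.*

*Proof* We first show that $T_\eta(x)\subset W$ for $x\in\omega$. For $v\in T_\eta(x)$ put $\Delta=\|v-v^0\|$. Then $\Delta\le2\sqrt n$, and (3) gives $\sigma\Delta^2\le\frac12\sqrt n\,\delta\Delta+\delta^2$. If $\sigma>0$, the latter inequality implies $\Delta\le2\sqrt n\,\delta/\sigma$. In all cases,
$$\Delta\le\frac{2\sqrt n\,\delta}{\max\{\sigma,\delta\}}\le D.$$

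Next we count the calls in Step 2. If $n=1$, a wall is a point and one call gives (9). Let $n\ge2$, and let $H$ be a wall with fixed $x_j$. Map $(x,v)\in H\times W$ to $(2x/\delta,(v-v^0)/D)$ and delete the $j$th coordinate of both vectors. The image is $X\times X$ with $X=[-1,1]^{n-1}$, and all products $\langle x-x',v-v'\rangle$ are multiplied by $2/(\delta D)$.

By (3) and $2\eta\le\gamma/16$, Theorem 9 applies to the images of the possible answers on $H$, with accuracy $2\gamma/(\delta D)\le1$. It delivers (9) after
$$O\big((\delta D/\gamma)^{(n-1)/2}\big)=O\big((\delta/\varepsilon)^{n-1}(\sigma+\delta)^{-(n-1)/2}\big)$$
calls. Summing over the walls gives the asserted count.

It remains to prove success. The set $\mathcal M$ is a compact subset of $\omega\times V$. By (9) and (A2), weights satisfying (10) exist for every $x\in H$. In particular, $\mathcal M$ contains a pair $(x^\circ,v^\circ)$.

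Let $(x',v')\in\mathcal M$ have weights $\lambda_i$, and let $x\in\omega$ and $v\in T(x)$. By (3) and (10),
$$-\eta\le\sum_i\lambda_i\langle x-x_i,v-v_i\rangle=\langle x-x',v-v'\rangle+\sum_i\lambda_i\langle x'-x_i,v-v_i\rangle\le\langle x-x',v-v'\rangle+\gamma.$$
Thus
$$\langle x-x',v-v'\rangle\ge-\gamma-\eta>-s^2.\tag{11}$$

We apply (11) twice. For the pairs $(\hat x,\hat v)$ and $(x^\circ,v^\circ)$, it gives $\langle\hat e,v^\circ-\hat v\rangle<s^2/t\le s$. By Lemma 7,
$$f(\bar x,\bar v)\le f(x^\circ,v^\circ)<\vartheta^*+3s.$$
For the pairs $(\tilde x,v)$ and $(\bar x,\bar v)$, where $\tilde x\in\omega$ and $v\in T(\tilde x)$ is arbitrary, it gives $\langle e(\bar x,\bar v),v-\bar v\rangle<s$. Lemma 7 now yields $f(\tilde x,v)<f(\bar x,\bar v)+2s$. Hence $\vartheta(\tilde x)<\vartheta^*+5s$. ∎

**Remark 13** By (A3), $T(x)$ is a singleton for almost every $x$. At such points $\vartheta$ is continuous, because $T$ is bounded and has a closed graph.

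In Algorithm A we may translate the grid by a vector of length less than $r/2$, dropping the points that leave $\omega$. In Algorithm B we may move $\tilde x$ by at most $s^2/(8\sqrt n)$; the last step of the proof survives because $\gamma+\eta+s^2/4<s^2$. Both methods still succeed. If these vectors are drawn uniformly from small balls, then $\hat\vartheta(\tilde x)=\vartheta(\tilde x)$ almost surely. The output is then the first component of a $(\delta,\varepsilon)$-pessimistic solution in the sense of [3, Definition 9], with distance measured in the maximum norm.

## 4. Test problems and lower bounds

We use the standard averaging argument. To bound the success probability of randomized methods, it suffices to bound the fraction of a finite family of problems on which a deterministic method can succeed. Except in the proof of (iv), the solver is exact, which is admissible for every $\eta$.

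**Example 14** (quadratic programs of a fixed size) Put
$$h=3\varepsilon,\qquad\kappa=\frac h{\sqrt{\sigma+h^2}},\qquad b=2h\sqrt{\sigma+h^2},$$
so that $\kappa\le1$ and $h^2/\kappa+\sigma\kappa\le b$. In this example a prime marks a block of $n-1$ coordinates, whose norm is read as zero if $n=1$.

Fix $p\in\mathbb R^{n-1}$ and $c\in[-\frac14,\frac14]$. Let $y=(y',a,u,w)\in\mathbb R^{n+2}$, $A^\top y=(y',u+w)$, $V=[-1,1]^n$, and
$$\begin{aligned}
C&=\{y\mid\|y'\|_1\le\kappa(1-a),\ a\ge0,\ -1\le u\le c+h,\ 0\le w\le1-c-h\},\\
\Phi(y)&=\langle p,y'\rangle+hca+\tfrac12(u-ha)^2+(c+h)w+\tfrac12w^2,\\
G(y)&=\nabla\Phi(y)+\sigma AA^\top y,\qquad f(x,v)=\frac{x_n}{1+\sigma}-v_n.
\end{aligned}$$
Assumptions 2 and 3 hold. Moreover, $G$ is affine and $C$ is polyhedral, as in [3, Assumption 10].

Write $v=A^\top y$, $\xi=(\xi',t)=x-\sigma v$ and $\nu=\|\xi'-p\|_\infty$. Then $y\in S(x)$ if and only if $y$ minimizes $\Phi-\langle\xi,A^\top\cdot\rangle$ over $C$. Also,
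$$f(x,v)=\frac{t-v_n}{1+\sigma}.$$

At a minimizer, $w$ is the projection of $t-c-h$ onto $[0,1-c-h]$. For fixed $a$, the optimal $u$ is the projection of $t+ha$ onto $[-1,c+h]$, and the optimal $y'$ contributes $-\kappa(1-a)\nu$. The remaining convex function of $a\in[0,1]$ has the derivative
$$\kappa\nu-h(u-ha-c).\tag{12}$$
There are three cases.

(a) If $t>c+h$, then $u=c+h$ and $v_n=\min\{t,1\}$.

(b) If $t\le c+h$ and $\kappa\nu>h(t-c)$, then (12) is positive at $a=0$. Hence $a=0$ and $v_n=\max\{t,-1\}$.

(c) If $\kappa\nu\le h(t-c)\le h^2$, then $w=0$ and $c\le t\le v_n\le c+h$. If moreover $\kappa\nu<h(t-c)$, then $v_n=c+h$. Indeed, otherwise $u=t+ha<c+h$, so $a<1$ and (12) is negative, contradicting optimality.

Let $x\in\omega$. In cases (a) and (b), the relation $x_n=t+\sigma v_n$ forces $|t|\le\frac12$. Thus $v_n=t$ and $f(x,v)=0$. In case (c) we have $-h/(1+\sigma)\le f(x,v)\le0$, and $x$ belongs to the box
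$$Q(p,c):=\{x\mid\|x'-p\|_\infty\le b,\ (1+\sigma)c\le x_n\le(1+\sigma)(c+h)\}.$$
So $\vartheta=0$ on $\omega\setminus Q(p,c)$.

Assume that $Q(p,c)\subset\frac12\omega$. Take $\xi=(p,t)$ with $c<t<c+h$, a corresponding minimizer $y$, and $x=\xi+\sigma A^\top y\in Q(p,c)$. Then $\vartheta(x)=(t-c-h)/(1+\sigma)$. For $\sigma>0$ this holds because $T(x)$ is a singleton by (3), and for $\sigma=0$ because (c) applies to every element of $S(x)$. Letting $t\downarrow c$, we see that Assumption 4 holds and
$$\vartheta^*=-\frac h{1+\sigma}<-\varepsilon.$$
A successful method must therefore return a point of $Q(p,c)$.

For $\sigma=0$ and $n=2$ we recover Example 1, since $a=0$ is optimal when $\kappa\nu=h(t-c)\le h^2$.

We can choose $K=\lfloor\delta/(6b)\rfloor^{n-1}$ values of $p$ and $L=\lfloor\delta/(6h)\rfloor\ge11$ values of $c$ so that the $KL$ boxes lie in $\frac12\omega$ and are pairwise disjoint. The *columns* $\{x\mid\|x'-p\|_\infty\le b\}$ are then disjoint as well. Since $\delta/(6b)\ge5$,
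$$KL\asymp(\delta/\varepsilon)^n(\sigma+\varepsilon^2)^{-(n-1)/2}.$$

*Proof of Theorem 6* (i) The upper bound is Theorem 11. For the lower bound, run a deterministic value method with $N$ calls and answer zero each time. Its calls and its output meet at most $N+1$ of the boxes. On every problem whose box is missed, the true run is identical and fails. Hence $N+1\ge KL/2$. ∎

*Proof of Theorem 6* (iii) Algorithm A fixes its calls in advance, which gives the upper bound. For the lower bound we may assume $\sigma>0$, because replacing $\sigma$ by $\max\{\sigma,\varepsilon^2\}$ shrinks the class and preserves the order in (i).

Fix $p$ and consider a call at $x\notin Q(p,c)$. Then $v_n=t=x_n/(1+\sigma)$. With $u$ at its optimal value, $(y',a)$ is the unique minimizer of
$$\langle p-x',y'\rangle+\tfrac\sigma2\|y'\|^2+\tfrac12h^2a^2-h(u-c)a$$
subject to $\|y'\|_1\le\kappa(1-a)$ and $a\ge0$. In case (a) we have $u-c=h$, and in case (b) we have $a=0$. Within each case, the response is therefore independent of $c$.

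If $x$ lies outside the column of $p$, then $\kappa\nu>h^2$, so (12) is positive and $a=0$ in both cases. Thus the response can depend on $c$ only for $x$ in the column, and then only through whether $x_n>(1+\sigma)(c+h)$.

Suppose that $k_p$ of the $N$ prescribed calls lie in the column of $p$. At most $k_p$ of its boxes contain a call. The other values of $c$ split into at most $k_p+1$ classes with identical answers, and the method succeeds for at most one member of each class. It therefore succeeds on at most $\sum_p(2k_p+1)\le2N+K$ problems. This gives $N\ge K(L-2)/4$. ∎

*Proof of Theorem 6* (iv) Fix $p$. Given $x\in\omega$, let the solver take
$$t=\frac{x_n}{1+\sigma},\qquad a=0,\qquad u=\min\{t,c+h\},\qquad w=t-u.$$
Let $y'$ be a minimizer of $\langle p-x',y'\rangle+\frac\sigma2\|y'\|^2$ over $\|y'\|_1\le\kappa$, chosen independently of $c$. Then $y\in C$, the response $v=(y',t)$ does not depend on $c$, and $f(x,v)=0\ge\vartheta(x)$. Furthermore,
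$$G(y)-Ax=\big(p-x'+\sigma y',\ -h(u-c),\ u-t,\ c+h+w-t\big).$$
For $\tilde y\in C$, the first, third and fourth blocks contribute non-positive terms to $\langle G(y)-Ax,y-\tilde y\rangle$. The second contributes $\tilde a\,h(u-c)\le h^2=9\varepsilon^2$.

This solver is therefore admissible when $\eta\ge9\varepsilon^2$. It gives the same answers for all $L$ values of $c$, so any deterministic method succeeds for at most one of them. ∎

**Example 15** (a perturbation invisible in the responses) Put $h=5\varepsilon$, $\tau=\max\{\sigma,\delta\}$, $\Lambda=\operatorname{diag}(\tau,\dots,\tau,1)$ and $\|y\|_\Lambda^2=\langle\Lambda y,y\rangle$. For $p\in\mathbb R^n$ let
$$E=\{y\mid\|y-p\|_\Lambda<h\},\qquad\beta(y)=\frac h2\Big(\max\Big\{0,1-\frac{\|y-p\|_\Lambda^2}{h^2}\Big\}\Big)^2.$$
Take $A=I$, $C=V=[-1,1]^n$ and
$$G(y)=2\Lambda y-(0,\dots,0,\beta(y)),\qquad f(x,v)=\tfrac12x_n-v_n.$$
The function $\beta$ is continuously differentiable and 1-Lipschitz with respect to $\|\cdot\|_\Lambda$. Hence
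$$\langle G(y)-G(\tilde y),y-\tilde y\rangle\ge\|y-\tilde y\|_\Lambda^2\ge\sigma\|y-\tilde y\|^2.$$
So Assumptions 2 and 3 hold, and $S(x)$ is a singleton $\{y\}$.

Suppose that $2\Lambda E\subset\frac12\omega$, which implies $E\subset\operatorname{int}C$. For $x\in\omega$ put $y^0=(2\Lambda)^{-1}x\in C$. If $y^0\notin E$ or $y\notin E$, then uniqueness of solutions, with and without the term $\beta$, gives $y=y^0$ and $\vartheta(x)=0$. If $y\in E$, then $G(y)=x$ and $\vartheta(x)=-\beta(y)/2$. Thus $\vartheta^*=-h/4<-\varepsilon$. This value is attained at $G(p)\in2\Lambda E$, so Assumption 4 holds.

*Proof of Theorem 6* (ii) The upper bound is Theorem 12. In Example 15, the set $2\Lambda E$ is an open ellipsoid with $n-1$ semi-axes $2h\sqrt\tau$ and one semi-axis $2h$. The cube $\frac12\omega$ contains
$$M=\Big\lfloor\frac\delta{8h}\Big\rfloor\Big\lfloor\frac\delta{8h\sqrt\tau}\Big\rfloor^{n-1}\asymp(\delta/\varepsilon)^n(\sigma+\delta)^{-(n-1)/2}$$
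disjoint translates of it, and $M\ge5$. Outside its own ellipsoid, each of these problems has the response $(2\Lambda)^{-1}x$ and the value zero. The argument used for (i) gives $N+1\ge M/2$. ∎

The last example shows that, for $\sigma=0$, the structural hypotheses cannot simply be omitted.

**Example 16** (problems with no finite bound) Let $C$ be the triangle with vertices $(\pm1,0)$ and $(0,-1)$. Let $n=1$, and let the Follower maximize $(x_1-p)y_1-\tau y_2$ over $C$, where $\tau>0$ and $|p|+\tau\le\delta/4$. The solution is $(0,-1)$ if $|x_1-p|<\tau$, and $(\operatorname{sign}(x_1-p),0)$ if $|x_1-p|>\tau$. Consider three variants.

- The Leader's cost is $|y_1|$, which is not quasi-concave.
- The cost is $1+y_2$, which is linear but is not a function of the priced quantity $y_1$.
- The cost is $1+y_2$, but $n=2$, $A=I$, and the Follower's coefficient $\tau$ is replaced by $\tau-x_2-\delta/2$. Now only Assumption 4 fails.

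In each variant $\vartheta^*=0$. For $|x_1-p|>\tau$ we have $\vartheta(x)=1$, and a call reveals only the sign of $x_1-p$. A deterministic method with $N$ calls that receives only these two answers has fewer than $2^{N+1}$ possible call and output points. Among problems with disjoint strips $|x_1-p|\le\tau$, it therefore solves fewer than $2^{N+1}$. Since $\tau$ may be arbitrarily small, no finite number of calls suffices, even with exact responses and randomization.

## 5. Conclusion

For monotone MPECs satisfying Assumptions 2–4, we have determined the number of inner problems needed for a $(\delta,\varepsilon)$-pessimistic solution, up to factors depending on $n$. Passing only the optimal value to the outer code increases this number by a factor of order
$$\Big(\frac{\sigma+\delta}{\sigma+\varepsilon^2}\Big)^{(n-1)/2}.$$
The factor is bounded if $n=1$ or $\sigma\ge\delta$. When it is large, no choice of value-based outer code avoids it in the worst case.

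Our bounds count inner problems only. Algorithm B computes centroids and minimizes over a non-convex set, and we make no claim about its arithmetic cost or practical performance. An efficient implementation remains open, as do sharp bounds for equilibria in which $x$ does not enter additively.

## References

[1] R. Ai, D. Simchi-Levi, and H. Zhong, *Minimax-optimal online contract design with unrestricted bounded contracts*, arXiv:2609.20353, 2026.

[2] R.S. Burachik, C.A. Sagastizábal, and B.F. Svaiter, *ε-enlargements of maximal monotone operators: Theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, 1999, pp. 25–43.

[3] M. Červinka, C. Matonoha, and J.V. Outrata, *On the computation of relaxed pessimistic solutions to MPECs*, Optim. Methods Softw. (2011), DOI:10.1080/10556788.2011.627585.

[4] S. Cui, U.V. Shanbhag, and F. Yousefian, *Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs*, Math. Program. 198 (2023), pp. 1153–1225.

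[5] P. Dütting, T. Roughgarden, and I. Talgam-Cohen, *The complexity of contracts*, SIAM J. Comput. 50 (2021), pp. 211–254.

[6] M. Fischer and D. Paccagnan, *Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs*, arXiv:2605.16685, 2026.

[7] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), pp. 59–65.

[8] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. 10 (1960), pp. 1257–1261.

[9] Z. Jiang and S. Bolognani, *Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses*, arXiv:2609.08021, 2026.

[10] G.K. Kamenev, *Efficient algorithms for approximation of nonsmooth convex bodies*, Comput. Math. Math. Phys. 39 (1999), pp. 423–427.

[11] P. Loridan and J. Morgan, *New results on approximate solutions in two-level optimization*, Optimization 20 (1989), pp. 819–836.

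[12] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), pp. 341–346.

[13] A. Nemirovski, S. Onn, and U.G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010), pp. 52–78.

[14] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] G. Rote, *The convergence rate of the sandwich algorithm for approximating convex functions*, Computing 48 (1992), pp. 337–361.

[17] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958), pp. 171–176.

[18] B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao, and M.I. Jordan, *The sample complexity of online contract design*, arXiv:2211.05732, 2022.

## Appendix

The following classical results are used above.

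**(A1)** [8] Let $P\subset\mathbb R^k$ be a convex body. A closed half-space whose boundary passes through the centroid of $P$ contains at most the fraction $1-(k/(k+1))^k<0.64$ of the volume of $P$.

**(A2)** [17] Let $U$ and $Y$ be non-empty convex compact subsets of Euclidean spaces. If $g$ is continuous on $U\times Y$, concave in its first argument and convex in its second, then $\max_U\min_Yg=\min_Y\max_Ug$.

**(A3)** [15, Chapter 12] The set of points at which a monotone map $\mathbb R^n\rightrightarrows\mathbb R^n$ takes more than one value has Lebesgue measure zero.
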